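# THE PRICE OF STABILITY: OPTIMAL SPECTRAL RATES FOR FIXED-POINT ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much the iteration of a firmly nonexpansive operator can be accelerated without losing stability. Suppose that the Jacobian eigenvalues at the fixed point lie in a known compact, conjugation-symmetric set that excludes 1 and has no one-point components. The optimal asymptotic decay exponent per operator evaluation is then the value of an obstacle problem in potential theory. Every smaller exponent is attained by a stationary two-vector iteration that is averaged for every nonlinear firmly nonexpansive operator. No larger worst-case exponent is possible for a fixed-coefficient method that stays bounded on planar linear firmly nonexpansive maps, whatever its memory. The same bound holds for adaptive methods that move in the span of their residuals, provided their Lipschitz constant in the starting point grows subexponentially, uniformly over linear firmly nonexpansive maps. We also find the optimal exponent for every permitted rate of exponential growth of that constant. As the spectral radius tends to 1, the best stable speedup over Picard iteration tends to 2 when the phases are unknown, to $\pi$ for real spectra, and to infinity for spectra on the boundary of the admissible disk. In particular, neither class of methods can achieve Chebyshev-type acceleration on real spectra.

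## 1 INTRODUCTION

Proximal point and splitting methods iterate a firmly nonexpansive (FNE) operator $T$. The iteration converges whenever a fixed point exists, and two runs never move apart (Bauschke & Combettes, 2011). Momentum and Krylov methods can be much faster, but they generally lose one or both properties.

The PAPF paper (Anonymous, 2027) asks how much acceleration survives if both properties must be kept. It studies the averaged filter $\alpha I+(1-\alpha)T^2$ and shows that the gain depends on the phases of the Jacobian eigenvalues. For FNE maps, the asymptotic speedup of every convex degree-two filter is below $3/2$, and the cap tends to $9/8$ as the spectral radius $\rho$ tends to 1. The paper leaves higher degrees open. It therefore does not say how much of the cap is due to the filter family and how much to stability itself.

We answer this question for all degrees, signed coefficients, arbitrary memory and data-dependent parameters. For a spectral set $K$ satisfying Assumption 1, one number $\gamma(K)$ is the optimal asymptotic exponent in each of three classes:

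- stationary filters that are averaged for all nonlinear FNE maps;
- fixed-coefficient methods that stay bounded on planar linear FNE maps;
- adaptive span methods with subexponential sensitivity to the starting point.

Table 1 gives three cases. Stability costs nothing on the boundary circle of the FNE disk. On real spectra it removes the entire square-root acceleration and leaves a factor of $\pi$.

**Table 1:** Decay exponent per $T$-call, to leading order as $\varepsilon=1-\rho\to0$.

| Eigenvalues of modulus at most $\rho$ | Picard | PAPF | Stable optimum | Without stability |
|---|---|---|---|---|
| anywhere in the FNE disk | $\varepsilon$ | $\varepsilon$ | $2\varepsilon$ | $2\varepsilon$ |
| in $[0,\rho]$ | $\varepsilon$ | $\varepsilon$ | $\pi\varepsilon$ | $2\sqrt\varepsilon$ |
| on the boundary of the FNE disk | $\varepsilon$ | $\le\frac98\varepsilon$ | $\sqrt{2\varepsilon}$ | $\sqrt{2\varepsilon}$ |

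**Related work.** Without a stability requirement, the optimal exponent is the value at 1 of the Green function of $K$ (Eiermann et al., 1985). Azizian et al. (2020) use this theory for local acceleration of games. For nonlinear nonexpansive maps, Halpern iteration has the optimal sublinear residual rate (Park & Ryu, 2022), and Yoon et al. (2025) characterize all fixed-step methods attaining it. Jia et al. (2026) show that Anderson-type adaptivity cannot improve that minimax rate. Restarted averaging and restarted Halpern iteration give linear rates under error bounds (Applegate et al., 2023; Lu & Yang, 2024). The lower estimate in Proposition 2(c) is the spectral form of their argument.

Stability and acceleration are known to conflict in convex minimization (Chen et al., 2018; Attia & Koren, 2021). Safeguarded Anderson acceleration restores global convergence (Zhang et al., 2020), but makes no promise of Lipschitz dependence on the starting point. To our knowledge, the optimal spectral rate under a stability constraint has not been determined before.

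Our iteration uses the classical lattice factorization of lossless filters (Vaidyanathan, 1993), which also underlies quantum signal processing (Haah, 2019). The closest precedent for passing from linear to nonlinear stability is the realization of A-stable rational functions by B-stable implicit Runge–Kutta methods (Hairer & Türke, 1984). For standard explicit methods, the disk of nonlinear contractivity is usually much smaller than the linear stability region (Dahlquist & Jeltsch, 1979). Our minimax step follows the argument that identifies worst-case and ideal GMRES for normal matrices (Greenbaum & Gurvits, 1994).

### 1.1 Contributions

1. **Nonlinear realization.** Every real filter polynomial normalized at 1 can be implemented, to arbitrary accuracy, with two state vectors and one $T$-call per degree. For all FNE maps, the Lipschitz constant is at most the maximum modulus of the polynomial on the FNE disk (Theorem 1).
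2. **The optimal stable rate.** Under Assumption 1 we prove matching upper and lower bounds, for every permitted growth rate of sensitivity (Theorem 2). A dual formula expresses the optimum through Green functions and harmonic measure (Theorem 3).
3. **Adaptivity gives no worst-case gain.** At every finite budget and every sensitivity bound, adaptive span methods do no better than one fixed polynomial (Theorem 4).
4. **Explicit rates.** We compute the entries of Table 1, an exact elliptic-integral rate for a range of real intervals, and the order of the trade-off between speed and sensitivity on real spectra (Theorems 5 and 6).

## 2 PRELIMINARIES AND THE LATTICE ITERATION

A map $T:\mathbb R^n\to\mathbb R^n$ is FNE if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$. Equivalently, the residual $F=I-T$ is FNE, or the reflector $R=2T-I$ is nonexpansive. A map $\mathsf S$ is *averaged* if, for some $\vartheta>0$ and all $x,y$,
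$$\|\mathsf Sx-\mathsf Sy\|^2\le\|x-y\|^2-\vartheta\|(I-\mathsf S)x-(I-\mathsf S)y\|^2 .$$
The iterates of an averaged map converge to a fixed point whenever one exists (Bauschke & Combettes, 2011).

**Spectral coordinates.** We describe an eigenvalue $\lambda$ of the Jacobian $J_T$ by
$$z=2\lambda-1=\frac{1-a}{1+a},\qquad a=\frac1\lambda-1 .$$
Thus $z$ is an eigenvalue of $J_R$. If $T=(I+A)^{-1}$ is linear, then $a$ is an eigenvalue of $A$. The FNE disk $|\lambda-\frac12|\le\frac12$ corresponds to the closed unit disk $\mathbb D$ in $z$, and to $\operatorname{Re}a\ge0$ together with $a=\infty$.

Sets and polynomials are written in the variable $z$. Let $\mathbb T=\partial\mathbb D$ and $\|p\|_C=\max_C|p|$. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(1)=1$.

**Assumption 1** (Spectral set)**.** The set $K\subset\mathbb D\setminus\{1\}$ is nonempty, compact and symmetric under conjugation. None of its connected components is a single point.

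**Potential theory.** We use standard facts from Ransford (1995). Let $\mathcal L$ be the class of subharmonic functions on $\mathbb C$ with $u(z)\le\log^+|z|+O(1)$. For a nonpolar compact set $C$, let $g_C$ be the Green function of the unbounded component of $\mathbb C\setminus C$ with pole at infinity, extended by zero. If no component of $C$ is a point, then $g_C$ is continuous and the Bernstein–Walsh inequality holds:
$$u\le\max_Cu+g_C\quad\text{on }\mathbb C,\qquad u\in\mathcal L. \tag{1}$$
In particular, $g_{\mathbb T}=\log^+|z|$.

**The lattice iteration.** Choose $t_1,\dots,t_d\in\mathbb R$, $\beta\in(0,1)$ and $\tau\ge0$. Starting from $(x_0,v_0)=(x,0)$, compute for $j=1,\dots,d$
$$y_j=x_{j-1}+t_jv_{j-1},\qquad x_j=x_{j-1}-\frac{2\beta}{1+t_j^2}F(y_j),\qquad v_j=v_{j-1}-\frac{2\beta t_j}{1+t_j^2}F(y_j). \tag{2}$$
The *lattice filter* is $\mathsf S(x)=x_d+\tau v_d$. It costs $d$ calls of $T$. Its polynomial is
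$$p_{\mathsf S}(z)=(1,\tau)M_d(z)\cdots M_1(z)e_1,\qquad M_j(z)=I_2+\beta(z-1)w_jw_j^\top,\qquad w_j=\frac{(1,t_j)^\top}{\sqrt{1+t_j^2}}. \tag{3}$$

**Proposition 1** (Stability and fixed points)**.** *Let $T$ be FNE.*

(a) *The filter $\mathsf S$ is $\sqrt{1+\tau^2}$-Lipschitz and fixes every $x^\star\in\operatorname{Fix}T$. If $T$ is differentiable at $x^\star$, then $J_{\mathsf S}(x^\star)=p_{\mathsf S}(J_R(x^\star))$.*

(b) *If $\tau=0$, then $\mathsf S$ is averaged. If also $\operatorname{Fix}T\ne\emptyset$, then $\operatorname{Fix}\mathsf S=\operatorname{Fix}T$.*

No condition on the $t_j$ is needed. These parameters are enough to approximate every polynomial that linear stability allows.

**Theorem 1** (Nonlinear realization)**.** *Let $d\ge1$ and $p\in\mathcal P_d$, with $\|p\|_{\mathbb T}\le\Lambda$. For every $\epsilon>0$ there is a $d$-call lattice filter with $\tau=\sqrt{\Lambda^2-1}$ and $\|p_{\mathsf S}-p\|_{\mathbb D}\le\epsilon$. For every FNE map, this filter is $\Lambda$-Lipschitz, and it is averaged if $\Lambda=1$.*

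All proofs are in Appendix A.

## 3 RATE ANALYSIS

A *$k$-call span method* is a deterministic rule, defined in every dimension, that makes at most $k$ queries to $T$ and returns a point $X_k(x^0;T)$. Each query point, and the output, is a function of $x^0$ and the earlier answers. It must lie in $x^0$ plus the span of the earlier residuals. The rule may depend on $K$ and $k$. This class includes Halpern iteration, momentum, Anderson acceleration, GMRES and adaptive PAPF, with or without restarts and residual safeguards.

A *test map* is a linear FNE map whose matrix is normal. We measure a method by its error and its sensitivity:
$$E_k=\sup_{\substack{T\text{ test map},\ \operatorname{spec}R\subset K\\ x^0\ne0}}\frac{\|X_k(x^0;T)\|}{\|x^0\|},\qquad \Lambda_k=\sup_{T\text{ test map}}\operatorname{Lip}X_k(\,\cdot\,;T).$$
The maps in the first supremum have the unique fixed point 0. Speed is required only on $K$, while stability is required on the whole disk. If $X_k(\,\cdot\,;T)$ is nonexpansive for every FNE map, then $\Lambda_k\le1$.

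By induction on the queries, the output on a linear map is $p(R)x^0$ for some $p\in\mathcal P_k$, which may depend on $T$ and $x^0$. A method has *fixed coefficients* if the coefficients of its linear combinations are set in advance. Its polynomial $P_k$ then depends only on $k$.

### 3.1 How fast can a stable method be?

For $c,\eta\ge0$, call $u\in\mathcal L$ *$(c,\eta)$-admissible* if
$$u(1)=0,\qquad u\le\eta\ \text{ on }\mathbb T,\qquad u\le-c\ \text{ on }K. \tag{4}$$
Let $\gamma(K,\eta)$ be the supremum of the values $c$ for which such a function exists, and put $\gamma(K)=\gamma(K,0)$. By (1), $\gamma(K,\eta)\le g_K(1)$, the optimal exponent without stability.

**Theorem 2** (Optimal rate)**.** *Let $K$ satisfy Assumption 1, let $\eta\ge0$, and write $\gamma=\gamma(K,\eta)$.*

(a) (Attainment.) *For every $c\in(0,\gamma)$ there are $d$ and a $d$-call lattice filter with $\|p_{\mathsf S}\|_K\le e^{-cd}$ that is $e^{\eta d}$-Lipschitz for every FNE map.*

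*For $\eta=0$ this filter is averaged, and its iterates converge to a point of $\operatorname{Fix}T$ whenever that set is nonempty. If moreover $T$ is differentiable at a fixed point $x^\star$ with $\operatorname{spec}J_R(x^\star)\subset K$, then from every starting point*
$$\limsup_{m\to\infty}\|\mathsf S^m(x^0)-x^\star\|^{1/(md)}\le e^{-c}.$$

(b) (Adaptive methods.) *Every sequence of $k$-call span methods with $\limsup_k\frac1k\log\Lambda_k\le\eta$ satisfies*
$$\liminf_{k\to\infty}\tfrac1k\log E_k\ge-\gamma .$$

(c) (Fixed coefficients.) *If a fixed-coefficient method satisfies $\limsup_k\frac1k\log|P_k(z)|\le\eta$ for each $z\in\mathbb T$, then*
$$\sup_{z\in K}\ \limsup_{k\to\infty}\tfrac1k\log|P_k(z)|\ge-\gamma .$$

Repeating the filter in (a) gives a fixed-coefficient method with $\Lambda_k\le e^{\eta k}$ and $E_k\le e^{-c(k-d)}$. Hence (b) and (c) are sharp.

Part (c) needs neither uniform bounds nor high dimension. Multiplication by $(1+z)/2$ on $\mathbb C=\mathbb R^2$ is FNE for $z\in\mathbb D$, and the method returns $P_k(z)x^0$ on it. Thus (c) applies with $\eta=0$ to every fixed-coefficient method that converges on these planar maps.

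*Proof sketch.* Sampling the Riesz measure of an admissible function gives polynomials that obey (4) up to factors $e^{o(k)}$. This is insufficient for averagedness, which needs the maximum on $\mathbb T$ to occur exactly at 1. We force the maximum close to 1 with a small proportion of Picard steps, and then rotate it onto 1. Theorem 1 turns the result into a nonlinear iteration. The same rotation argument turns any method violating (b) or (c) into an admissible function with $c>\gamma$.

### 3.2 Computing the optimal rate

Let $\Gamma$ be a compact, possibly empty subset of $\mathbb T\setminus(K\cup\{1\})$. Let $\Omega_\Gamma$ be the component of $\widehat{\mathbb C}\setminus(K\cup\Gamma)$ containing $\infty$. It also contains 1. Write $\omega_\Gamma$ for the harmonic measure of $K$ in $\Omega_\Gamma$, seen from 1.

**Theorem 3** (Dual formula)**.** *Under Assumption 1, for every $\eta\ge0$,*
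$$\gamma(K,\eta)=\inf_\Gamma\frac{g_{K\cup\Gamma}(1)+\eta(1-\omega_\Gamma)}{\omega_\Gamma}. \tag{5}$$

The choice $\Gamma=\emptyset$ gives the classical value $g_K(1)$. In general, $\Gamma$ represents the rotations on which the stability constraint is active.

**Proposition 2** (General properties)**.** *Let $K,K_1,K_2$ satisfy Assumption 1, and put $\Delta=\operatorname{dist}(1,K)$.*

(a) *Stability is free, meaning $\gamma(K)=g_K(1)$, if and only if $\max_{\mathbb T}g_K=g_K(1)$.*

(b) *Costs are subadditive: $1/\gamma(K_1\cup K_2)\le1/\gamma(K_1)+1/\gamma(K_2)$.*

(c) *Always $\gamma(K)\ge\Delta/(2e)$. If $K\cap\{|z-1|\le2\Delta\}$ contains a continuum of diameter at least $\Delta$, then $\gamma(K)\le18\Delta$.*

Under the condition in (c), the best stable speedup is of order $\Delta/\log(1/\rho)$, where $\rho$ is the largest value of $|\lambda|$ on $K$. Large gains therefore require slow modes that rotate much faster than they decay.

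## 4 ADAPTIVE PARAMETER SELECTION

An adaptive method can inspect its residuals, and it might try to use an aggressive polynomial only when no dangerous mode is present. The next theorem shows that this gives no worst-case advantage under a sensitivity bound. Define
$$m_k(K,\Lambda)=\min\{\|p\|_K:\ p\in\mathcal P_k,\ \|p\|_{\mathbb T}\le\Lambda\}. \tag{6}$$

**Theorem 4** (Exact minimax error at a finite budget)**.** *Let $K$ satisfy Assumption 1, let $k\ge1$, and let $1\le\Lambda<\infty$. Every $k$-call span method with $\Lambda_k\le\Lambda$ has $E_k\ge m_k(K,\Lambda)$. This value is approached by $k$-call lattice filters that are $\Lambda$-Lipschitz for all nonlinear FNE maps.*

*Proof sketch.* Add an arbitrarily small rotating component to the starting point. Stability forces the method to treat the original component almost as before. It also bounds the amplification of the new component. One polynomial acts on both, so it must satisfy both requirements.

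Problem (6) is convex. The proof of Theorem 1 converts its solution into the parameters of (2) by one spectral factorization and a finite recursion.

## 5 EXPLICIT RATES

### 5.1 Real spectra

Let
$$\mathcal I(\xi)=\int_0^1\frac{ds}{\sqrt{(1-s^2)(1-\xi^2s^2)}}$$
be the complete elliptic integral of the first kind, so that $\mathcal I(0)=\pi/2$.

**Theorem 5** (The factor $\pi$)**.**

(a) *Let $K$ correspond to $a\in[\mu,L]$, where $0<\mu<L<\infty$. Then*
$$\gamma(K)\le2\mu\,\mathcal I(\mu/L),\qquad\text{with equality if }\mu L\le1 .$$

(b) *Let $K_{\rm real}$ correspond to $\lambda\in[0,\rho]$, where $0<\rho<1$, and put $\mu=1/\rho-1$. Then $\gamma(K_{\rm real})\le\pi\mu$. For $\mu<1$,*
$$\gamma(K_{\rm real})\ge\Big(\frac1{\pi\mu}+\frac1{\log(1+1/\mu)}\Big)^{-1}.$$
*Consequently $\gamma(K_{\rm real})/\log(1/\rho)\to\pi$ as $\rho\to1$.*

(c) *In the setting of* (b)*, for $\mu\le1/8$ and $0\le\eta\le1$,*
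$$\max\{2\mu,\sqrt{\mu\eta/2}\}\le\gamma(K_{\rm real},\eta)\le8\sqrt{\mu(32\mu+\eta)} .$$

For example, take the gradient step $T=I-\nabla f$ for quadratics with Hessian spectrum in $[1/\kappa,1]$. Then $\mu=1/(\kappa-1)$. A fixed schedule of stepsizes and momenta that converges for all solvable 1-cocoercive equations has worst-case exponent at most $\pi/(\kappa-1)$ on these quadratics. This is asymptotically sharp as $\kappa\to\infty$. The best constant stepsize gives about $2/\kappa$, and Chebyshev iteration gives about $2/\sqrt\kappa$.

By (c), an exponent $c_0\sqrt\mu$ requires $\eta\ge\min\{1,c_0^2/64-32\mu\}$. For small $\mu$, square-root acceleration thus forces exponential sensitivity at a rate that stays bounded away from zero.

### 5.2 Rotational spectra and unknown phases

**Theorem 6** (Complex spectra)**.** *Let $0<\rho<1$.*

(a) *For $K=\{z\in\mathbb T:|\lambda|\le\rho\}$, we have $\gamma(K)=g_K(1)=\operatorname{arcosh}(1/\rho)$.*

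(b) *For $K=\{z\in\mathbb D:|\lambda|\le\rho\}$, both $\gamma(K)/\log(1/\rho)$ and $g_K(1)/\log(1/\rho)$ tend to 2 as $\rho\to1$.*

The Green function of the arc in (a) is classical. Theorem 2 shows that its rate is approached by iterations that are averaged on all nonlinear FNE maps. The endpoints of this arc are the eigenvalues on which PAPF attains its cap. For the same eigenvalues, and the whole arc between them, the optimal stable speedup grows like $\sqrt{2/(1-\rho)}$.

## 6 CONCLUSION

Under Assumption 1, the obstacle problem (4) gives the optimal asymptotic rate of stable fixed-point acceleration by span methods. Requiring stability on nonlinear maps costs nothing beyond requiring it on linear ones. Two state vectors suffice, and neither further memory nor adaptivity improves the worst case.

**Limitations.** The set $K$ must be known. For nonlinear maps, convergence is global, but the rate is asymptotic and requires differentiability at the fixed point. We do not bound the period $d$ needed to come within a given distance of $\gamma(K)$. The adaptive lower bound assumes the span condition and allows the dimension to grow with the budget. It does not exclude faster safeguarded methods that converge globally; it shows that their sensitivity cannot be subexponential.

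## A PROOFS OF MAIN RESULTS

### A.1 The lattice iteration

*Proof of Proposition 1.* Put $s_j=(x_j,v_j)$. Compare two runs, write $\delta$ for differences between them, and let $f_j=\delta(F(y_j))$. Expanding (2) gives
$$\|\delta s_j\|^2=\|\delta s_{j-1}\|^2-\frac{4\beta}{1+t_j^2}\big(\langle f_j,\delta y_j\rangle-\beta\|f_j\|^2\big).$$
Since $F$ is FNE, $\langle f_j,\delta y_j\rangle\ge\|f_j\|^2$. Also $\|\delta s_j-\delta s_{j-1}\|^2=4\beta^2\|f_j\|^2/(1+t_j^2)$. Summing over $j$ yields
$$\|\delta s_d\|^2\le\|\delta x_0\|^2-\frac{1-\beta}{\beta}\sum_{j=1}^d\|\delta s_j-\delta s_{j-1}\|^2. \tag{7}$$

(a) The Lipschitz bound follows from (7) and $\|\delta x_d+\tau\delta v_d\|\le\sqrt{1+\tau^2}\,\|\delta s_d\|$. A run from $x^\star$ has $s_j=(x^\star,0)$ and $y_j=x^\star$ throughout. The chain rule, with $J_F=(I-J_R)/2$, gives (3).

(b) By Cauchy–Schwarz, the sum in (7) is at least $\|\delta x_d-\delta x_0\|^2/d$. So $\mathsf S$ is averaged. Suppose $\mathsf Sx=x$, and compare the run from $x$ with the constant run from $x^\star\in\operatorname{Fix}T$. Then (7) forces $s_1=s_0$, which means $F(x)=0$. □

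*Proof of Theorem 1.* The trigonometric polynomial $\Lambda^2-|p|^2$ is even and nonnegative on $\mathbb T$. By the Fejér–Riesz theorem it equals $|q|^2$ for a real polynomial $q$ of degree at most $d$. Choose the sign of $q$ so that $q(1)=\tau$, and define
$$\Phi=\Lambda^{-2}(p+\tau q,\ \tau p-q)^\top .$$
Then $\|\Phi\|=1$ on $\mathbb T$, $\Phi(1)=e_1$ and $(1,\tau)\Phi=p$.

Suppose that $\Phi=\sum_{j=0}^m\Phi_jz^j$ has degree $m\ge1$. The coefficient of $z^m$ in the identity $\Phi(z)^\top\Phi(1/z)=1$ gives $\Phi_m^\top\Phi_0=0$. With $w=\Phi_m/\|\Phi_m\|$, it follows that
$$\widetilde\Phi=(I_2-ww^\top)\Phi+z^{-1}ww^\top\Phi$$
is a real vector polynomial of degree at most $m-1$. It has norm 1 on $\mathbb T$ and value $e_1$ at 1, and
$$\Phi=\big(I_2+(z-1)ww^\top\big)\widetilde\Phi .$$
By induction, $\Phi$ is a product of at most $d$ such factors applied to $e_1$. A factor with $w=e_2$ fixes $e_1$, so we may pad the product on the right to exactly $d$ factors.

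This is (3) with $\beta=1$, except that some vectors may be $\pm e_2$. Their projectors are limits of those in (3) as $t_j\to\infty$. Taking these $t_j$ large and $\beta$ close to 1 gives the approximation. Proposition 1 gives the remaining claims. □

### A.2 The finite-budget bound

*Proof of Theorem 4.* The last claim follows from Theorem 1, since $\|p_{\mathsf S}(R)\|\le\|p_{\mathsf S}\|_K$ for normal $R$ with spectrum in $K$. For the lower bound, suppose that $E_k<E'<m_k(K,\Lambda)$.

*Step 1 (a hard pair of measures).* By compactness, there is $\Lambda'>\Lambda$ such that no $p\in\mathcal P_k$ has both $\|p\|_K\le E'$ and $\|p\|_{\mathbb T}\le\Lambda'$. On the disjoint union of $K$ and $\mathbb T$, define $f_p=|p|^2/E'^2$ on $K$ and $f_p=|p|^2/\Lambda'^2$ on $\mathbb T$. Then $\max f_p>1$ for every $p\in\mathcal P_k$.

The integral $\int f_p\,d\sigma$ is convex and continuous in $p$. It is affine and weak-* continuous in the probability measure $\sigma$, which ranges over a compact convex set. The minimax theorem gives one $\sigma$ with $\int f_p\,d\sigma\ge1$ for all $p$. The functions $f_p$ span a finite-dimensional space, so by Carathéodory's theorem we may take $\sigma$ finitely supported.

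Thus there are finitely supported probability measures $\nu$ on $K$ and $\nu'$ on $\mathbb T$, and a weight $\theta\in[0,1]$, such that
$$\theta\,\frac{\|p\|_{L^2(\nu)}^2}{E'^2}+(1-\theta)\frac{\|p\|_{L^2(\nu')}^2}{\Lambda'^2}\ge1\qquad\text{for all }p\in\mathcal P_k. \tag{8}$$

*Step 2 (two indistinguishable maps).* Regard $L^2(\nu;\mathbb C)\oplus L^2(\nu';\mathbb C)$ as a real Euclidean space. Let $R$ be multiplication by $z$ on both summands. Let $R'$ agree with $R$ on the first summand and multiply by a fixed point of the set $K$ on the second. Both are reflectors of test maps. Since $K$ is symmetric, $\operatorname{spec}R'\subset K$.

Start the method at $(1,0)$. By the span condition, all queries stay in the first summand, where the two maps agree. The two runs therefore have the same output $(h,0)$. The run with $R'$ shows that $\|h\|\le E_k$.

*Step 3 (a perturbed start).* Now run the method with $R$ from $(1,\epsilon)$. Its output is $(p,\epsilon p)$ for some $p\in\mathcal P_k$. The sensitivity bound gives
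$$\|p-h\|_{L^2(\nu)}^2+\epsilon^2\|p\|_{L^2(\nu')}^2\le\epsilon^2\Lambda^2 .$$
Hence $\|p\|_{L^2(\nu')}\le\Lambda<\Lambda'$. For small $\epsilon>0$ we also have $\|p\|_{L^2(\nu)}\le E_k+\epsilon\Lambda<E'$. This contradicts (8). □

### A.3 The optimal rate

Call a sequence of complex polynomials $P_k$, indexed by an infinite set of positive integers, a *$(c,\eta)$-sequence* if $\deg P_k\le k$, $P_k(1)=1$, and
$$\limsup_k\tfrac1k\log\|P_k\|_{\mathbb T}\le\eta,\qquad\limsup_k\tfrac1k\log\|P_k\|_K\le-c .$$

**Lemma 1** (Removing subexponential factors)**.** *Suppose a $(c,\eta)$-sequence exists, and let $0<c'<c$. Then there are $d\ge1$ and $p\in\mathcal P_d$ with*
$$\|p\|_{\mathbb T}\le e^{\eta d},\qquad\|p\|_K\le e^{-c'd}.$$
*In particular, $c\le\gamma(K,\eta)$.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)c'<c$, and put $d=k+\lceil\epsilon k\rceil$. It suffices to find a complex polynomial $Q$ of degree at most $d$ with $Q(1)=1$ and the two bounds. Indeed, $\frac12\big(Q(z)+\overline{Q(\bar z)}\big)$ is then real and obeys the same bounds, because $K$ is symmetric.

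If $\eta>0$, take $Q=P_k$ for large $k$.

If $\eta=0$, put
$$H_k(z)=P_k(z)\Big(\frac{1+z}2\Big)^{\lceil\epsilon k\rceil},$$
and let $\zeta_k$ maximize $|H_k|$ on $\mathbb T$. Since $H_k(1)=1$,
$$1\le|H_k(\zeta_k)|\le e^{o(k)}\Big|\frac{1+\zeta_k}2\Big|^{\epsilon k}.$$
Therefore $\zeta_k\to1$. The polynomial $Q(z)=H_k(\zeta_kz)/H_k(\zeta_k)$ satisfies $Q(1)=1=\|Q\|_{\mathbb T}$. For $z\in K$, inequality (1) gives
$$|Q(z)|\le|P_k(\zeta_kz)|\le\|P_k\|_K\,e^{kg_K(\zeta_kz)}.$$
The function $g_K$ is continuous and vanishes on $K$. Hence $\|Q\|_K\le e^{-ck+o(k)}\le e^{-c'd}$ for large $k$.

Finally, $\frac1d\log|p|$ is $(c',\eta)$-admissible. Letting $c'\uparrow c$ proves the last claim. □

**Lemma 2** (From potentials to polynomials)**.** *If a $(c,\eta)$-admissible function exists, then a $(c/(1+\epsilon),\eta)$-sequence exists for every $\epsilon>0$.*

*Proof.* Let $u$ be admissible, and put $v=\max\{u,(1+\epsilon)\log|z|-c\}$. This function is subharmonic and satisfies the three conditions in (4). It equals $(1+\epsilon)\log|z|-c$ for large $|z|$. By the Riesz representation theorem and Liouville's theorem, there is a compactly supported probability measure $\nu$ with
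$$v(z)=(1+\epsilon)\int\log\frac{|z-\zeta|}{|1-\zeta|}\,d\nu(\zeta).$$
Here $\log|1-\zeta|$ is $\nu$-integrable because $v(1)$ is finite.

Draw $\zeta_1,\zeta_2,\dots$ independently from $\nu$. Almost surely, no $\zeta_j$ equals 1, the empirical measures $\nu_k$ converge weakly to $\nu$, and
$$\int\log|1-\zeta|\,d\nu_k\to\int\log|1-\zeta|\,d\nu .$$
Fix such a sample and set $P_k(z)=\prod_{j\le k}(z-\zeta_j)/(1-\zeta_j)$.

The principle of descent (Saff & Totik, 1997, Theorem I.6.8) states that, whenever $z_k\to z$,
$$\limsup_k\int\log|z_k-\zeta|\,d\nu_k\le\int\log|z-\zeta|\,d\nu .$$
Apply it along convergent subsequences of maximizers of $|P_k|$ on a compact set $C$. This gives
$$\limsup_k\tfrac1k\log\|P_k\|_C\le\frac{\max_Cv}{1+\epsilon}.$$
Taking $C=\mathbb T$ and $C=K$ completes the proof. □

*Proof of Theorem 2.* (a) Since $c<\gamma$, Lemmas 2 and 1 give $p\in\mathcal P_d$ with $\|p\|_{\mathbb T}\le e^{\eta d}$ and $\|p\|_K<e^{-cd}$. Apply Theorem 1 with $\Lambda=e^{\eta d}$ and a sufficiently small approximation error.

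For $\eta=0$, Proposition 1 gives averagedness and global convergence. Under the spectral hypothesis, $J_{\mathsf S}(x^\star)$ has spectral radius at most $e^{-cd}<1$. So $x^\star$ is isolated in the convex set $\operatorname{Fix}\mathsf S$, and is therefore the only fixed point. Every orbit converges to it. The root-convergence factor of such an orbit is at most the spectral radius of the Jacobian (Ortega & Rheinboldt, 1970, §10.1).

(b) Otherwise there is $c>\gamma$ such that $E_k\le e^{-ck}$ for infinitely many $k$. Theorem 4, applied with $\Lambda=\max\{1,\Lambda_k\}$, produces a $(c,\eta)$-sequence. This contradicts Lemma 1.

(c) We use the polynomial lemma of Leja (1933). It states that if polynomials $Q_k$ of degree at most $k$ are pointwise bounded on a continuum with more than one point, then for every $\epsilon>0$, each point of the continuum has a neighborhood on which $e^{-\epsilon k}Q_k$ is uniformly bounded.

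Suppose the supremum in (c) is less than $-c$ for some $c>\gamma$. Apply the lemma to $e^{ck}P_k$ on each component of $K$. Compactness of $K$ gives $\limsup_k\frac1k\log\|P_k\|_K\le-c$. Apply it also to $e^{-(\eta+\epsilon)k}P_k$ on $\mathbb T$, and let $\epsilon\downarrow0$. This gives $\limsup_k\frac1k\log\|P_k\|_{\mathbb T}\le\eta$. So $(P_k)$ is a $(c,\eta)$-sequence, again contradicting Lemma 1. □

### A.4 Duality and general properties

*Proof of Theorem 3.* Let $u$ be $(c,\eta)$-admissible. The function $u-g_{K\cup\Gamma}$ is subharmonic and bounded above on $\Omega_\Gamma$, with a removable singularity at infinity. Its upper boundary limits are at most $-c$ on $K$ and at most $\eta$ on $\Gamma$. The two-constants theorem gives
$$0=u(1)\le g_{K\cup\Gamma}(1)-c\,\omega_\Gamma+\eta(1-\omega_\Gamma).$$
This proves "$\le$" in (5).

For the converse, fix $c>\gamma(K,\eta)$. Let $\mathcal F$ be the family of all $u\in\mathcal L$ with $u\le\eta$ on $\mathbb T$ and $u\le-c$ on $K$.

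*Step 1 (the largest member).* The family contains $\log^+|z|-c$. By (1), every member lies below the continuous function $\min\{\eta+\log^+|z|,\ g_K-c\}$. The upper semicontinuous regularization $U$ of $\sup\mathcal F$ is subharmonic and obeys the same bound. It is therefore the largest member of $\mathcal F$.

We have $U=-c$ on $K$ and $U=\log|z|+O(1)$ at infinity. Also $U(1)<0$, since otherwise $U-U(1)$ would be $(c,\eta)$-admissible.

*Step 2 (continuity).* Fix $\epsilon>0$. The continuous upper bound in Step 1 shows that $U(\cdot+b)-\epsilon\in\mathcal F$ for all sufficiently small $b\in\mathbb C$. Hence $U(z+b)\le U(z)+\epsilon$ for all $z$ and all such $b$. Thus $U$ is uniformly continuous.

*Step 3 (the contact set).* The set $\Gamma=\{z\in\mathbb T:U(z)=\eta\}$ is compact and misses $K\cup\{1\}$. Around any point outside $K\cup\Gamma$, the Poisson modification of $U$ on a small disk remains in $\mathcal F$. By maximality, $U$ is harmonic off $K\cup\Gamma$.

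It follows that $U-g_{K\cup\Gamma}$ is bounded and harmonic on $\Omega_\Gamma$. Outside a polar set, its boundary values are $-c$ on $K$ and $\eta$ on $\Gamma$. By uniqueness in the generalized Dirichlet problem,
$$0>U(1)=g_{K\cup\Gamma}(1)-c\,\omega_\Gamma+\eta(1-\omega_\Gamma).$$
So the infimum in (5) is less than $c$. Let $c\downarrow\gamma(K,\eta)$. □

*Proof of Proposition 2.* By (1), a $(c,0)$-admissible function satisfies $u\le\log^+|z|$. In particular, $u\le0$ on $\mathbb D$.

(a) If $\max_{\mathbb T}g_K=g_K(1)$, then $g_K-g_K(1)$ is $(g_K(1),0)$-admissible.

Otherwise, there are $\epsilon>0$ and a nondegenerate closed arc $\Gamma\subset\mathbb T$ on which $g_K\ge g_K(1)+\epsilon$. Let $u$ be $(c,0)$-admissible. The function $g_K-c-u$ is nonnegative by (1), and superharmonic off $K$. It is at least $\epsilon$ on $\Gamma$, since $c\le g_K(1)$. Evaluating at 1 gives
$$g_K(1)-c\ge\epsilon(1-\omega_\Gamma).$$
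The right side does not depend on $u$. It is positive because an arc of $\mathbb T$ has positive harmonic measure in $\Omega_\Gamma$.

(b) If $u_i$ is $(c_i,0)$-admissible for $K_i$ with $c_i>0$, then $(c_2u_1+c_1u_2)/(c_1+c_2)$ is admissible for $K_1\cup K_2$ with $c=c_1c_2/(c_1+c_2)$.

(c) Take $d=\lfloor2e/\Delta\rfloor$ and $p=(1+z+\dots+z^d)/(d+1)$. Then $\|p\|_{\mathbb T}=1$ and $\|p\|_K\le2/((d+1)\Delta)\le1/e$. The function $\frac1d\log|p|$ gives $\gamma(K)\ge1/d\ge\Delta/(2e)$.

For the upper bound, let $C$ be the given continuum. Its logarithmic capacity lies in $[\Delta/4,2\Delta]$, so $b=\log(2\Delta/\operatorname{cap}C)$ lies in $[0,\log8]$. With $\nu_C$ the equilibrium measure,
$$g_C(z)=\int\log|z-\zeta|\,d\nu_C(\zeta)-\log\operatorname{cap}C .$$
Hence $g_C(1)\le b$, and $g_C\ge b+\log8$ on the circle $|z-1|=18\Delta$. A $(c,0)$-admissible function satisfies $u\le18\Delta$ on that circle. The maximum principle gives
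$$u+c\le\frac{c+18\Delta}{b+\log8}\,g_C$$
inside it. At $z=1$ this yields $c\le(c+18\Delta)/2$. □

### A.5 Explicit rates

*Proof of Theorem 5.* (a) Put $I_0=\mu\mathcal I(\mu/L)$. The Schwarz–Christoffel integral
$$\int_0^a\frac{ds}{\sqrt{(1-s^2/\mu^2)(1-s^2/L^2)}}$$
maps the first quadrant onto a rectangle of width $I_0$. The imaginary half-axis and $[\mu,L]$ go to the vertical sides. The intervals $[0,\mu]$ and $[L,\infty]$ go to the horizontal sides.

Let $h(a)$ be the real part of this integral, extended by $h(\bar a)=h(a)$. It is continuous on the closed right half-plane, including infinity, and $0\le h\le I_0$. It vanishes on the imaginary axis and equals $I_0$ on $[\mu,L]$. By reflection, it is harmonic in the rest of the open half-plane.

*Upper bound.* Let $u$ be $(c,0)$-admissible, regarded as a function of $a$. The maximum principle gives $u\le-ch/I_0$ for $\operatorname{Re}a\ge0$. Inequality (1) gives $u\le\log|z|$ for $\operatorname{Re}a\le0$. Near $a=0$,
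$$h(a)=\operatorname{Re}a+O(|a|^3),\qquad\log|z|=-2\operatorname{Re}a+O(|a|^3).$$
The sub-mean-value inequality on $|a|=r$ therefore yields
$$0\le\frac r\pi\Big(2-\frac c{I_0}\Big)+O(r^3).$$
Letting $r\downarrow0$ gives $c\le2I_0$.

*Attainment.* Suppose $\mu L\le1$, and define the continuous function
$$u_0(z)=\begin{cases}-2h(a),&|z|\le1,\\ \log|z|,&|z|\ge1.\end{cases} \tag{9}$$
It is harmonic off $K\cup\mathbb T$. At points of $K$ it attains its global minimum, so the sub-mean-value inequality holds there.

Across the imaginary axis, at $a=iy$, its derivative with respect to $\operatorname{Re}a$ jumps by
$$\frac2{1+y^2}-\frac2{\sqrt{(1+y^2/\mu^2)(1+y^2/L^2)}}.$$
By Cauchy–Schwarz, the square root is at least $1+y^2/(\mu L)\ge1+y^2$. The jump is nonnegative, so $u_0$ is subharmonic across $\mathbb T\setminus\{-1\}$. The remaining point is removable by continuity. Thus $u_0$ is $(2I_0,0)$-admissible.

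(b) The set $K_{\rm real}$ corresponds to $a\in[\mu,\infty]$. Enlarging a set cannot increase $\gamma$, so letting $L\to\infty$ in (a) gives $\gamma(K_{\rm real})\le\pi\mu$.

For the lower bound, split the set at $a=1/\mu$. By (a), the first part has exponent $2\mu\mathcal I(\mu^2)\ge\pi\mu$. On the second part, the function $\log|(1+z)/2|$ gives the exponent $\log(1+1/\mu)$. Apply Proposition 2(b).

(c) *Upper bound.* Write $K_{\rm real}=[-1,1-\Delta]$, where $\Delta=2\mu/(1+\mu)\le2\mu$. Put $\ell=16\Delta+\eta$. We use $\operatorname{arcosh}(1+t)\le\sqrt{2t}$. If $\ell>1$, then
$$\gamma(K_{\rm real},\eta)\le g_{K_{\rm real}}(1)\le2\sqrt{\Delta/(2-\Delta)}\le2\sqrt{\Delta\ell}.$$

If $\ell\le1$, let $C=[1-\Delta-\ell,1-\Delta]\subset K_{\rm real}$. Then
$$g_C(1)=\operatorname{arcosh}(1+2\Delta/\ell)\le2\sqrt{\Delta/\ell}\le\tfrac12 .$$
On the filled ellipse $\{g_C\le1\}$ we have $|z|\le1+\frac\ell2(\cosh1-1)\le1+\ell/3$. By (1), a $(c,\eta)$-admissible function satisfies $u\le\eta+\ell/3\le4\ell/3$ there. The maximum principle gives $u+c\le(c+4\ell/3)g_C$ on this ellipse. Evaluating at 1 gives $c\le\frac{16}3\sqrt{\Delta\ell}$. In both cases, the stated bound follows from $\Delta\le2\mu$.

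*Lower bound.* For $\mu\le1/8$, part (b) gives $\gamma(K_{\rm real})\ge2\mu$. This settles the case $\eta\le2\mu$. Otherwise put
$$\mu'=\eta/2\in(\mu,\tfrac12],\qquad r=\frac{1-\mu}{1+\mu},\qquad r'=\frac{1-\mu'}{1+\mu'},\qquad s=\frac{r'}r .$$
Let $u_0$ be the function (9) for the interval $[\mu',1/\mu']$, and set $W=u_0+2\mu'\mathcal I(\mu'^2)$. Then $W=0$ on $[-r',r']$. Since $\mathcal I(1/4)<2$, we have $0\le W\le2\eta$ on $\mathbb D$.

The point $z=s$ corresponds to $a_s=(\mu'-\mu)/(1-\mu\mu')$, and
$$\mu'-a_s=\frac{\mu(1-\mu'^2)}{1-\mu\mu'}\ge\frac\mu2 .$$
Consequently
$$W(s)\ge2\int_{a_s}^{\mu'}\frac{dt}{\sqrt{2(1-t/\mu')}}=2\sqrt{2\mu'(\mu'-a_s)}\ge2\sqrt{\mu\mu'} .$$
Now define
$$u(z)=\tfrac12\big(W(sz)-W(s)\big)+\tfrac12\log\Big|\frac{1+z}2\Big| .$$
This function lies in $\mathcal L$, vanishes at 1, and is at most $\eta$ on $\mathbb T$. On $[-r,r]$ it is at most $-W(s)/2$. The same holds on $[-1,-r]$, where $W(sz)/2\le\eta\le1$ and $(1+z)/2\le1/9<e^{-2}$. So $u$ is $(\sqrt{\mu\eta/2},\eta)$-admissible. □

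*Proof of Theorem 6.* (a) Consider
$$g(z)=\tfrac12\log|z|+g_{[-1,1]}\Big(\frac{z^{1/2}+z^{-1/2}}{2\rho}\Big).$$
It does not depend on the choice of square root, because $g_{[-1,1]}$ is even. It is bounded near 0, so it extends to a continuous function that is harmonic off $K$. It vanishes on $K$ and equals $\log|z|+O(1)$ at infinity. Hence $g=g_K$.

On the unit circle, $g(e^{i\phi})=g_{[-1,1]}(\cos(\phi/2)/\rho)$. This is largest at $\phi=0$, with value $\operatorname{arcosh}(1/\rho)$. Apply Proposition 2(a).

(b) Put $\mu=1/\rho-1$. For $m>0$, let $D_m$ correspond to $\operatorname{Re}a\ge m$, including $a=\infty$. In the variable $\lambda$, this is the disk with diameter $[0,1/(1+m)]$. Its Green function is largest on $\mathbb T$ at 1. By Proposition 2(a),
$$\gamma(D_m)=g_{D_m}(1)=\log(1+2m).$$
Since $D_\mu\subset K$, we obtain $\gamma(K)\le g_K(1)\le\log(1+2\mu)$.

For the reverse estimate, let $\mu<1$. Points of $K$ satisfy $|1+a|\ge1+\mu$. Those with $|a|\le\mu^{2/3}$ therefore lie in $D_m$, where $m=\mu-\mu^{4/3}$. The others lie in the set $\{\operatorname{Re}a\ge0,\ |a|\ge\mu^{2/3}\}\cup\{\infty\}$, on which $|1-z|\ge\mu^{2/3}$. Proposition 2(b) and (c) give
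$$\frac1{\gamma(K)}\le\frac1{\log(1+2m)}+2e\,\mu^{-2/3}=\frac{1+o(1)}{2\mu}.$$
Finally, $\log(1/\rho)=\mu(1+o(1))$ as $\rho\to1$. □
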